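# Unavoidable ties in ranking alternatives from opinions on criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki, Moretti and Aleandri characterized the Intersection Initial Segment (IIS) rule by five axioms. The rule declares many ties. This study asks how many of them can be removed while keeping independence of the worst set and of the best set. If the weak intersection very important player axiom is also kept, we identify ties that are forced at every state of opinion, and we construct a rule whose only other ties are those of lex-cel. On dichotomous states it is the finest neutral rule with these three axioms, yet it separates a pair asymptotically only twice as often as IIS. Under neutrality and the two independence axioms alone, a given pair is tied with probability at least $1/2$ at a uniformly random dichotomous state, and we characterize the rules attaining this bound. In the same setting, as the number of alternatives grows, a unique winner has probability at most $\sqrt2-1+o(1)$, while some rule returns a linear order with probability at least $1/e-o(1)$.

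## 1. Introduction

### 1.1. Overview of this research

A method for ranking alternatives is useful only if it tells them apart. Suzuki, Moretti and Aleandri [16] introduced the IIS rule as the opinion aggregator behind Nurmi's proposal [11] for choosing a voting rule from preferences over criteria. They characterized it by neutrality (NT), independence of the worst set (IWS), independence of the best set (IBS), weak intersection very important player (WIVIP), and independence of non-unanimous improvement (INUI). Unlike lex-cel and its dual [3], IIS satisfies both IWS and IBS. However, it ties all alternatives whenever none of them meets all the best supported criteria.

One might blame these ties on INUI, which is acknowledged in [16] to be strong, and hope for a much more decisive rule without it. We determine how far this hope can be realized.

- **Without INUI.** IWS, IBS and WIVIP force ties along the components of a graph determined by the best class. Lex-cel with these ties added satisfies the three axioms and NT (Theorem 1).
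- **Without INUI and WIVIP.** NT, IWS and IBS force a given pair to be tied at half of the dichotomous states or more. Equality holds exactly for the rules that follow, or reverse, the support of the singletons or of their complements (Theorem 2).
- **More levels of support.** Suppose that a neutral rule preserves strict comparisons when any class is split, as IIS does. If supports are independent and uniform on $r$ levels, the least possible tie probability lies between $1/(2r-1)$ and $1/r$ (Theorem 3).
- **Unique winners.** Under NT, IWS and IBS, a unique winner is returned at a share of at most $\sqrt2-1+o(1)$ of the dichotomous states. Some rule with these axioms has no tie at all at a share of at least $1/e-o(1)$ (Theorem 4).

The table gives the largest probability of separating a given pair at a uniformly random dichotomous state, for $n$ alternatives.

| Axioms | Largest probability | Attained by |
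|---|---|---|
| NT, IWS, IBS, WIVIP, INUI | $(4+o(1))\,2^{-2^{n-1}}$ | IIS |
| NT, IWS, IBS, WIVIP | $(8+o(1))\,2^{-2^{n-1}}$ | block lex-cel (Section 4) |
| NT, IWS, IBS | $1/2$ | ranking by singletons |

For lex-cel, which satisfies NT, IWS and WIVIP, this probability tends to $1$.

### 1.2. Related literature

Opinion aggregation was introduced in [1] and extended to sets of alternatives in [13]. IWS and IBS originate in [3]. The closest work to ours is [16] and its sequel [14], which characterizes lex-cel and plurality by exchanging independence axioms; see also [15]. To study the independence of INUI, [16] defines a refinement of IIS that applies lex-cel among the alternatives belonging to all the best sets. Our rule in Section 4 refines it further. We know of no earlier bound on the frequency of ties under IWS and IBS. Ties caused by symmetry are studied in [4]; ours also occur at states with no symmetry. Dictatorship of the coalitions of one size, which resembles our equality case, is derived from different axioms in [10].

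Our tools come from extremal set theory. Once the axioms are translated into a statement about incomparable families, the inequality in Theorem 2 is a case of Seymour's theorem [12]. The main work there is the equality case, which uses transitivity of the ranking. The upper bound in Theorem 4 applies an inequality of Gladkov [6] in the way he does for random graphs. The construction in Theorem 4 takes from Behague, Kuperus, Morrison and Wright [2] the idea of requiring exactly one of many monotone events. Their events use disjoint coordinates. We need $n!$ events on only $2^n-1$ coordinates, permuted by relabeling the alternatives.

Sections 2 and 3 present the model and the axioms. Sections 4 and 5 treat rules with and without WIVIP. Section 6 concerns unique winners, and Section 7 concludes.

## 2. Model

Let $X$ be a set of $n\ge3$ alternatives, let $\mathfrak X=2^X\setminus\{\emptyset\}$, and let $[r]=\{1,\dots,r\}$. All asymptotic statements are for $n\to\infty$. For $\Sigma\subseteq\mathfrak X$, write $\Sigma[x]=\{S\in\Sigma:x\in S\}$.

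The strict part of a weak order $R$ is denoted by $P(R)$. A relation $P$ is the strict part of a weak order if and only if it is asymmetric and *negatively transitive*: for every $z$, $(x,y)\in P$ implies $(x,z)\in P$ or $(z,y)\in P$.

A *state of opinion* is a map $o:\mathfrak X\times\mathfrak X\to\mathbb Z_{\ge0}$. The *support* of $S$ is $m_o(S)=\sum_T o(S,T)$. Every nonnegative integer vector is the support of some state. Ordering $\mathfrak X$ by decreasing support gives the quotient order
$$M_o:\Sigma_1\succ\dots\succ\Sigma_l .$$
The families $\Sigma_1\cup\dots\cup\Sigma_k$, $0\le k\le l$, are the *initial segments* of $o$. An *opinion aggregator*, or *rule*, $f$ assigns a weak order $f(o)$ on $X$ to each state. In Nurmi's problem, a criterion is identified with the set of alternatives satisfying it, and its support is its Borda score.

**Definition 1.** The *IIS rule* $f^{IIS}$ ranks $x$ strictly above $y$ if and only if some nonempty initial segment $\mathcal A$ has $x\in\bigcap\mathcal A$ and $y\notin\bigcap\mathcal A$. *Lex-cel* $f^{L}$ compares the vectors $\theta_o(x)=(|\Sigma_1[x]|,\dots,|\Sigma_l[x]|)$ lexicographically.

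A state is *dichotomous* if $l\le2$. We index the dichotomous quotient orders by $\Omega=2^{\mathfrak X}$: a family $\mathcal A\in\Omega$ stands for $\mathcal A\succ\mathfrak X\setminus\mathcal A$, with an empty class omitted. Let $\mu$ be the uniform measure on $\Omega$.

Ordered by inclusion, $\Omega$ is a Boolean cube whose coordinates are the sets $S\in\mathfrak X$. An *up-set* is a subset of a cube that is closed upwards. A coordinate *affects* an up-set if changing that coordinate alone can change membership. We use two known results for the uniform measure $\mu$ on a Boolean cube.

**Harris–Kleitman inequality** [7, 9]. Up-sets $U,V$ satisfy $\mu(U\cap V)\ge\mu(U)\mu(V)$. Equality holds if and only if no coordinate affects both [8, equation (5)]. By taking complements, the inequality also holds for two down-sets, and it is reversed for an up-set and a down-set.

**Gladkov's inequality** [6, Theorem 2.1]. If the cube is partitioned into $A,C_1,\dots,C_k,B$, with $k\geq2$, and every $A\cup C_i$ is an up-set, then $\mu(A)\mu(B)\ge\sum_{i<j}\mu(C_i)\mu(C_j)$.

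## 3. Axioms for opinion aggregators

The first four axioms are those of [16]. We do not need the statement of INUI.

**Axiom 1 (NT).** Relabeling the alternatives in $o$ by a permutation relabels $f(o)$ by the same permutation.

**Axiom 2 (IWS).** If $M_{o'}$ is obtained from $M_o$ by replacing $\Sigma_l$ with an ordered partition of $\Sigma_l$, then $P(f(o))\subseteq P(f(o'))$.

**Axiom 3 (IBS).** The same holds with $\Sigma_1$ in place of $\Sigma_l$.

**Axiom 4 (WIVIP).** If $l=2$, $x\in\bigcap\Sigma_1$ and $y\notin\bigcap\Sigma_1$, then $(x,y)\in P(f(o))$.

The next axiom implies IWS and IBS, and IIS satisfies it by Definition 1. It is assumed only in Section 5.1.

**Axiom 5 (Independence of Every Set, IES).** If $M_{o'}$ is obtained from $M_o$ by replacing each class with an ordered partition of it, then $P(f(o))\subseteq P(f(o'))$.

Partitions with one part are allowed. Thus, under IWS, $f(o)$ depends only on $M_o$, and we may write $f(\mathcal A)$ for $\mathcal A\in\Omega$.

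For a rule satisfying NT and IWS, let $\tau_r(f)$ be the probability that it ties two given alternatives when the supports are independent and uniform on $[r]$. By NT, the choice of the pair is irrelevant. The case $r=2$ corresponds to $\mu$.

The following lemma describes what the two independence axioms require on dichotomous states. Call a map $g$ from $\Omega$ to weak orders *non-reversing* if there are no $\mathcal A\subseteq\mathcal B$ and $x,y\in X$ with $(x,y)\in P(g(\mathcal A))$ and $(y,x)\in P(g(\mathcal B))$.

**Lemma 1.**

(i) *If $f$ satisfies IWS and IBS, then $P(f(\mathcal A))\subseteq P(f(o))$ for every initial segment $\mathcal A$ of $o$. Moreover, $f$ is non-reversing on $\Omega$.*

(ii) *Suppose that $g$ is non-reversing, commutes with relabeling, and ties all alternatives at $\emptyset$ and at $\mathfrak X$. Then $g$ extends to a rule satisfying NT and IES.*

**Proof of Lemma 1.** (i) If $\mathcal A\ne\emptyset,\mathfrak X$, we obtain $M_o$ from $\mathcal A\succ\mathfrak X\setminus\mathcal A$ by splitting the best class and then the worst. Otherwise, we split the only class. This gives the inclusion. Any two families $\mathcal A\subseteq\mathcal B$ are initial segments of a common state, so a reversal would contradict asymmetry at that state.

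(ii) Let $P(f(o))$ be the union of $P(g(\mathcal A))$ over the initial segments $\mathcal A$ of $o$. These form a chain, so the union is asymmetric. It is negatively transitive because each of its terms is. The resulting rule extends $g$ and satisfies NT. Splitting classes only adds initial segments, which gives IES. ∎

## 4. Unavoidable ties under WIVIP

**Definition 2.** Two alternatives $x,y$ *cross* in $\Sigma\subseteq\mathfrak X$ if neither of $\Sigma[x],\Sigma[y]$ contains the other. The connected components of the graph of crossing pairs are the *blocks* of $\Sigma$.

Thus two alternatives cross when each meets a criterion in $\Sigma$ that the other fails. The next lemma is the standard decomposition of an order along the components of its incomparability graph.

**Lemma 2.** *Let $B,B'$ be distinct blocks of $\Sigma$. Either both are singletons or, after possibly exchanging them, $\Sigma[x]\supsetneq\Sigma[y]$ for all $x\in B$ and $y\in B'$.*

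**Proof of Lemma 2.** Take $x\in B$ and $y\in B'$. They do not cross. If $\Sigma[x]=\Sigma[y]$, an alternative crossing one would cross both, so both blocks are singletons.

Otherwise, assume $\Sigma[x]\supsetneq\Sigma[y]$. If $x'$ crosses $x$, then $x'\in B$, so $x'$ does not cross $y$. The inclusion $\Sigma[x']\subseteq\Sigma[y]$ would give $\Sigma[x']\subseteq\Sigma[x]$. Hence $\Sigma[x']\supsetneq\Sigma[y]$. Symmetrically, $\Sigma[x]\supsetneq\Sigma[y']$ whenever $y'$ crosses $y$. The claim follows by moving along paths in $B$ and $B'$. ∎

**Definition 3.** *Block lex-cel* $f^{B}$ ranks $x$ strictly above $y$ if and only if $(x,y)\in P(f^L(o))$ and $x,y$ lie in different blocks of $\Sigma_1$.

By Lemma 2, lex-cel compares all pairs from two given distinct blocks in the same way. Therefore $f^B(o)$ is a weak order.

**Theorem 1.** *Block lex-cel satisfies NT, IWS, IBS and WIVIP. Conversely, let $f$ satisfy IWS, IBS and WIVIP.*

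(i) *At every state, $f$ ties all alternatives in the same block of $\Sigma_1$. In particular, $P(f(o))\subseteq P(f^L(o))$ implies $P(f(o))\subseteq P(f^B(o))$.*

(ii) *If $f$ also satisfies NT, then $P(f(o))\subseteq P(f^B(o))$ at every dichotomous state.*

**Proof of Theorem 1.** We first check the axioms for $f^B$. NT is immediate. If $l=1$, all pairs cross and $f^B$ makes no strict comparison. So assume $l\ge2$.

*On WIVIP.* An alternative in $\bigcap\Sigma_1$ crosses no other. It also belongs to more members of $\Sigma_1$ than any alternative outside $\bigcap\Sigma_1$.

*On IWS.* Splitting $\Sigma_l$ does not change the blocks of $\Sigma_1$. The vectors $\theta_o(x)$ and $\theta_o(y)$ have the same sum. If they differ, they therefore differ before the last coordinate, and their comparison is preserved.

*On IBS.* Let $(x,y)\in P(f^B(o))$, and split $\Sigma_1$ into $\Gamma_1\succ\dots\succ\Gamma_{l'}$. Every pair crossing in $\Gamma_1$ crosses in $\Sigma_1$, so $x,y$ lie in different blocks of $\Gamma_1$. Since they do not cross in $\Sigma_1$ and lex-cel prefers $x$, we have $\Sigma_1[x]\supseteq\Sigma_1[y]$. Hence $\Gamma_j[x]\supseteq\Gamma_j[y]$ for all $j$. If some inclusion is strict, lex-cel still prefers $x$. Otherwise, the unchanged classes $\Sigma_2,\dots,\Sigma_l$ decide the comparison as before.

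*Proof of (i).* We claim that
$$(x,y)\in P(f(o))\ \Longrightarrow\ \Sigma_1[x]\supseteq\Sigma_1[y].\tag{1}$$
Suppose that $(x,y)\in P(f(o))$ and that some $S\in\Sigma_1$ contains $y$ but not $x$. Split $\Sigma_1$ so that $\{S\}$ becomes the best class, obtaining a state $o'$. IBS gives $(x,y)\in P(f(o'))$. On the other hand, WIVIP gives $(y,x)\in P(f(\{S\}))$, so $(y,x)\in P(f(o'))$ by Lemma 1. This contradiction proves (1). Crossing pairs are therefore tied, and transitivity ties each block.

*Proof of (ii).* Let $o$ be dichotomous and $(x,y)\in P(f(o))$. By (i), $x$ and $y$ lie in different blocks. If $\Sigma_1[x]=\Sigma_1[y]$, exchanging $x$ and $y$ fixes $M_o$, and NT forces a tie. Thus the inclusion in (1) is strict, and $(x,y)\in P(f^B(o))$. ∎

If the best class consists of one set, there are no crossings and $f^B$ agrees with lex-cel. When several sets share the highest support, the forced ties can be extensive.

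**Corollary 1.** *Let $f$ satisfy IWS, IBS and WIVIP. If no member of $\Sigma_1$ contains another, then $f(o)$ ties all alternatives in $\bigcup\Sigma_1\setminus\bigcap\Sigma_1$.*

**Proof of Corollary 1.** By Theorem 1, it suffices to show that two such alternatives $x,y$ lie in one block. If they do not cross, assume $\Sigma_1[x]\subseteq\Sigma_1[y]$. Some $S\in\Sigma_1$ contains $x$, and hence both. Some $T\in\Sigma_1$ omits $y$, and hence both. There is $z\in T\setminus S$, and it crosses both $x$ and $y$. ∎

For instance, suppose that a hundred criteria share the top and none implies another. An alternative meeting ninety-nine of them must be tied with an alternative meeting one.

**Example 1.** The running example of [16], taken from [11], has six criteria: Condorcet winner (CW), Condorcet loser (CL), strong Condorcet (SC), monotonicity (M), Pareto (PA) and consistency (CO).

| Voting rule | Criteria satisfied |
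|---|---|
| Copeland, Kemeny | CW, CL, SC, M, PA |
| Dodgson | CW, SC, PA |
| Maximin | CW, SC, M, PA |
| Plurality | SC, M, PA, CO |
| Borda | CL, M, PA, CO |
| Approval | M, CO |

Let the supports order the criteria as CL $\sim$ M $\sim$ PA $\succ$ SC $\succ$ CW $\succ$ CO, with all other sets last. Only Dodgson and Approval cross in $\Sigma_1$, and $f^B$ gives
$$\text{Copeland, Kemeny}\succ\text{Borda}\succ\text{Maximin}\succ\text{Plurality}\succ\text{Dodgson, Approval}.$$
IIS ties the last four. If instead the best class consists of CW and CO, Corollary 1 forces all seven voting rules to be tied. This is so even though Copeland meets every criterion that Dodgson meets, and two more.

**Corollary 2.** *Let $K=2^{2^{n-1}}$. Block lex-cel minimizes $\tau_2$ among the rules satisfying NT, IWS, IBS and WIVIP. Moreover,*
$$1-\tau_2(f^{IIS})=\frac{4+o(1)}{K},\qquad 1-\tau_2(f^{B})=\frac{8+o(1)}{K}.$$

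**Proof of Corollary 2.** Minimality follows from Theorem 1(ii). Since $|\Omega|=K^2/2$, it suffices to show that $x$ is strictly above $y$ at $(1+o(1))K$ families under IIS and at $(2+o(1))K$ families under $f^B$.

Under IIS, these are the subfamilies of $\mathfrak X[x]$ having a member without $y$. There are $K-\sqrt K$ of them.

Block lex-cel puts $x$ above $y$ at these families too. It also does so at every subfamily of $\{X\}\cup\{S\in\mathfrak X:y\notin S\}$ having a member with $x$ and without $y$, because $y$ then crosses no alternative. There are again $K-\sqrt K$ such families, and the two collections share at most $2\sqrt K$.

Conversely, let $(x,y)\in P(f^B(\mathcal A))$, and let $Y$ be the set of alternatives ranked at least as high as $x$. By (1), each member of $\mathcal A$ that meets $X\setminus Y$ contains $Y$. Thus $\mathcal A$ is chosen from the $2^{|Y|}+2^{n-|Y|}-2$ nonempty sets comparable with $Y$. The cases $Y=\{x\}$ and $Y=X\setminus\{y\}$ allow at most $K$ families each. Every other case has $2\le|Y|\le n-2$ and allows at most $4\sqrt K$. The total is at most $2K+2^{n+2}\sqrt K=(2+o(1))K$. ∎

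## 5. Unavoidable ties without WIVIP

We now keep only NT, IWS and IBS. Say that $f$ *follows* a score $\sigma_o:X\to\mathbb Z$ if, at every state $o$, the inequality $\sigma_o(x)>\sigma_o(y)$ implies $(x,y)\in P(f(o))$. Consider the four scores
$$m_o(\{x\}),\qquad -m_o(\{x\}),\qquad m_o(X\setminus\{x\}),\qquad -m_o(X\setminus\{x\}).\tag{2}$$
Ranking by any one of them satisfies NT and IES, and has $\tau_r=1/r$.

**Theorem 2.** *If $f$ satisfies NT, IWS and IBS, then $\tau_2(f)\ge1/2$. Equality holds if and only if $f$ follows one of the four scores in (2).*

Thus, on dichotomous states, a most decisive rule consults only $n$ of the $2^n-1$ sets.

**Proof of Theorem 2.** For distinct $x,y$, let
$$F_{xy}=\{\mathcal A\in\Omega:(x,y)\in P(f(\mathcal A))\}.$$
Let $U_{xy}$ be the smallest up-set containing $F_{xy}$, and let $u_{xy}$ be its indicator function. By Lemma 1, $F_{xy}\subseteq U_{xy}\setminus U_{yx}$. By NT, for every permutation $\pi$ of $X$,
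$$u_{\pi(x)\pi(y)}(\pi\mathcal A)=u_{xy}(\mathcal A).\tag{3}$$
In particular, all the $U_{xy}$ have the same measure $p$. The Harris–Kleitman inequality gives
$$\mu(F_{xy})\le\mu(U_{xy}\setminus U_{yx})\le p(1-p)\le\tfrac14.\tag{4}$$
Hence $\tau_2(f)=1-2\mu(F_{xy})\ge1/2$. A rule following a score in (2) has $\tau_2\le1/2$, so it attains equality.

Conversely, suppose that $\tau_2(f)=1/2$. Equality holds throughout (4). Therefore $p=1/2$, $F_{xy}=U_{xy}\setminus U_{yx}$, and $\mathcal V_{xy}\cap\mathcal V_{yx}=\emptyset$, where $\mathcal V_{xy}$ is the family of coordinates affecting $U_{xy}$.

*Step 1: for distinct $x,y,z$,*
$$\min\{u_{xz},u_{zy}\}\le u_{xy}\le\max\{u_{xz},u_{zy}\}.\tag{5}$$
Negative transitivity gives $F_{xy}\subseteq F_{xz}\cup F_{zy}$. Taking upward closures yields the right inequality.

The downward closure of $F_{yx}$ is $\Omega\setminus U_{xy}$. Indeed, the latter is a down-set containing $F_{yx}$. Moreover, if $\mathcal A\notin U_{xy}$, then $\mathcal A\cup\mathcal V_{yx}$ belongs to $U_{yx}$ and not to $U_{xy}$, so it belongs to $F_{yx}$. Taking downward closures in $F_{yx}\subseteq F_{yz}\cup F_{zx}$ now yields the left inequality.

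*Step 2: either $u_{xy}=u_{xz}$ for all distinct $x,y,z$, or $u_{xy}=u_{zy}$ for all distinct $x,y,z$.*

Say that $S$ *separates* two alternatives if it contains exactly one of them. Every $S\in\mathcal V_{xy}$ separates $x$ and $y$. Otherwise, the transposition $(x\,y)$ would fix $S$, and (3) would give $S\in\mathcal V_{yx}$.

Fix $x,y,z$. Let $\Phi_x$ be the family of sets separating $x$ from both of the other two, and define $\Phi_y,\Phi_z$ likewise. These families are disjoint, and the sets separating $x$ and $y$ form $\Phi_x\cup\Phi_y$. Thus
$$u_{xy}(\mathcal A)=\psi(\mathcal A\cap\Phi_x,\ \mathcal A\cap\Phi_y)$$
for an increasing Boolean function $\psi$ with $\psi(\Phi_x,\Phi_y)=1$.

The transposition $(y\,z)$ fixes each member of $\Phi_x$ and exchanges $\Phi_y$ with $\Phi_z$. Similarly, $(x\,z)$ fixes each member of $\Phi_y$ and exchanges $\Phi_x$ with $\Phi_z$. Take $\alpha\subseteq\Phi_x$ and $\beta\subseteq\Phi_y$. Evaluate the left inequality of (5) at $\alpha\cup\beta\cup\Phi_z$ and the right inequality at $\alpha\cup\beta$. Using (3), we obtain
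$$\min\{\psi(\alpha,\Phi_y),\psi(\Phi_x,\beta)\}\le\psi(\alpha,\beta)\le\max\{\psi(\alpha,\emptyset),\psi(\emptyset,\beta)\}.$$
The right inequality at $(\Phi_x,\Phi_y)$ shows that $\psi(\Phi_x,\emptyset)=1$ or $\psi(\emptyset,\Phi_y)=1$.

In the first case, the left inequality with $\beta=\emptyset$ gives $\psi(\alpha,\Phi_y)\le\psi(\alpha,\emptyset)$. Since $\psi$ is increasing, it does not depend on its second argument. Then $u_{xy}$ is invariant under $(y\,z)$, so $u_{xy}=u_{xz}$. In the second case, the same argument gives $u_{xy}=u_{zy}$. By (3), the identity obtained holds for every triple.

*Step 3: identification of the score.* By Step 2, there are functions $h_x$, $x\in X$, such that either $u_{xy}=h_x$ for all pairs or $u_{xy}=h_y$ for all pairs. A coordinate affecting $h_x$ separates $x$ from every other alternative. It is therefore $\{x\}$ or $X\setminus\{x\}$.

An increasing Boolean function of two coordinates with mean $1/2$ equals one of them. Hence $h_x(\mathcal A)=1$ exactly when $S_x\in\mathcal A$, where, by (3), either $S_x=\{x\}$ for all $x$ or $S_x=X\setminus\{x\}$ for all $x$.

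If $u_{xy}=h_x$, then $F_{xy}=\{\mathcal A:S_x\in\mathcal A,\ S_y\notin\mathcal A\}$. Every state with $m_o(S_x)>m_o(S_y)$ has an initial segment in $F_{xy}$. By Lemma 1, $f$ follows $m_o(S_x)$. If $u_{xy}=h_y$, it follows $-m_o(S_x)$ in the same way. ∎

The inequality (4) uses only invariance under relabeling and positive correlation of up-sets. By the FKG inequality [5], up-sets are positively correlated under any measure $\nu$ with $\nu(\mathcal A\cup\mathcal B)\nu(\mathcal A\cap\mathcal B)\ge\nu(\mathcal A)\nu(\mathcal B)$. The lower bound $1/2$ therefore also holds for a uniformly random simple game, and when sets enter the best class independently with probabilities depending on their size.

### 5.1. More than two levels of support

NT, IWS and IBS alone give no such bound for $r\ge3$. To see this, list $\mathfrak X$ by decreasing support and let $\Sigma$ be the class occupying the middle position. Rank by $|\Sigma[x]|$ if $\Sigma$ is neither the best nor the worst class, and tie everything otherwise. This rule satisfies the three axioms. For fixed $r\ge3$, with probability tending to $1$, the middle class is neither best nor worst and no class contains $x$ and $y$ equally often. Hence $\tau_r\to0$.

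Under IES, a bound independent of $n$ holds for every $r$.

**Theorem 3.** *Let $r\ge2$. If $f$ satisfies NT and IES, then $\tau_r(f)\ge1/(2r-1)$. Some rule with these axioms has $\tau_r(f)=1/r$.*

The proof uses the standard canonical paths method: we join two independent support vectors by a short path and bound the change at each step.

**Proof of Theorem 3.** The scores in (2) give the second statement. For the first, fix $x\ne y$ and put $\tau=\tau_r(f)$. For a support vector $v\in[r]^{\mathfrak X}$, let $s(v)$ be $1$, $0$ or $-1$ according as $x$ is above, tied with, or below $y$.

A *move* is a map $\varphi$ on $[r]^{\mathfrak X}$ that applies to each coordinate an involution of $[r]$ changing values by at most one. Different coordinates may use different involutions.

*Step 1: for every move $\varphi$ and uniform $v$,*
$$\mathbb E\,|s(v)-s(\varphi v)|\le2\tau.\tag{6}$$
The products of the orbits of the coordinate involutions partition $[r]^{\mathfrak X}$ into Boolean cubes. On each cube, $\varphi$ is an order-reversing involution.

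Fix one cube, with its uniform measure. If $v\le w$ in this cube, then $v\le w\le v+1$ coordinatewise. So $v_S>v_T$ implies $w_S\ge w_T$, and $w_S>w_T$ implies $v_S\ge v_T$. The support vector $v+w$ thus refines both quotient orders, and IES excludes $s(v)s(w)=-1$.

Let $U$ and $V$ be the upward closures, in the cube, of $\{s=1\}$ and $\{s=-1\}$. Then $\{s=1\}\subseteq U\setminus V$ and $\{s=-1\}\subseteq V\setminus U$. Put
$$D(v)=\bigl(1_U(v)-1_U(\varphi v)\bigr)\bigl(1_V(v)-1_V(\varphi v)\bigr).$$
Since $\varphi V$ is a down-set of the same measure as $V$, the Harris–Kleitman inequality gives
$$\mathbb E D=2\Pr(U\cap V)-2\Pr(U\cap\varphi V)\ge0.$$
If $s(v)s(\varphi v)=-1$, then $D(v)=-1$. If $D(v)=1$, one of $v,\varphi v$ lies in $U\cap V$ and the other lies outside $U\cup V$, so $s$ vanishes at both. Therefore
$$\Pr\bigl(s(v)s(\varphi v)=-1\bigr)\le\Pr\bigl(s(v)=s(\varphi v)=0\bigr).$$
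Consequently,
$$\mathbb E\,|s(v)-s(\varphi v)|\le2\Pr(\text{both vanish})+\Pr(\text{exactly one vanishes})=2\Pr(s=0).$$
Averaging over the cubes proves (6).

*Step 2: $r-1$ random moves reach an independent vector.* Identify $[r]$ with $\mathbb Z_{2r}$ modulo $j\sim1-j$. On $\mathbb Z_{2r}$, let $a$ add $1$ to odd elements and subtract $1$ from even elements, and let $b$ do the opposite. Both commute with $j\mapsto1-j$. They induce involutions of $[r]$ that change values by at most one.

For an integer $L$, apply $a$ and $b$ alternately for $|L|$ steps, starting with $a$ if $L>0$ and with $b$ if $L<0$. This sends an odd $j$ to $j+L$ and an even $j$ to $j-L$. Let $L$ be uniform on
$$\{-(r-1),-(r-3),\dots,r-1\}.$$
The image of $j$ is then uniform on a parity class of $\mathbb Z_{2r}$. Such a class contains exactly one element of each pair $\{i,1-i\}$, so the image in $[r]$ is uniform, whatever $j$ is.

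Choose such an $L$ for each coordinate, independently of each other and of $v$, and pad with identity steps. We obtain $r-1$ moves that take a uniform $v$ to an independent uniform $v'$. Given the choices of $L$, every intermediate vector is uniform. Thus (6) gives
$$\mathbb E|s(v)-s(v')|\le2(r-1)\tau.$$
By NT, each of $s=1$ and $s=-1$ has probability $(1-\tau)/2$. The left side therefore equals $(1-\tau)^2+2\tau(1-\tau)=1-\tau^2$. It follows that $1\le\tau(2r-2+\tau)\le(2r-1)\tau$. ∎

## 6. Unique winners and linear orders

Nurmi's problem asks for a choice, so we finally consider how often a rule can rank one alternative strictly above all the others. The extremal rules of Theorem 2 do so at only a share $n2^{-n}$ of the dichotomous states. We show that a constant share is possible, even if we demand a linear order. The construction needs a family of sets that overlaps little with its relabelings.

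**Lemma 3.** *Let $k=\lceil\log_2(n\cdot n!)\rceil$. For large $n$, there is $\mathcal W\subseteq\mathfrak X$ with $|\mathcal W|=k$ such that*
$$\delta:=\frac1{n!}\sum_{\pi\ne\mathrm{id}}\left(2^{|\mathcal W\cap\pi\mathcal W|}-1\right)=o(1),$$
*where $\pi$ ranges over the permutations of $X$.*

**Proof of Lemma 3.** We have $n\le2^k/n!<2n$, and $2n\le k\le n^2$ for large $n$. Choose $S_1,\dots,S_k$ independently and uniformly from $2^X$. Put $\mathcal W_i=\{S_1,\dots,S_i\}$ and $\mathcal W=\mathcal W_k$.

Fix $\pi\neq\mathrm{id}$ with $c(\pi)$ cycles. It fixes $S_i$ with probability $q_\pi=2^{c(\pi)-n}\le1/2$. When $S_i$ is added, only $S_i$ and $\pi(S_i)$ can become new members of $\mathcal W_i\cap\pi\mathcal W_i$. If $\pi(S_i)=S_i$, the intersection grows by at most one. Otherwise it grows by at most two, and only if $S_i\in\pi\mathcal W_{i-1}\cup\pi^{-1}\mathcal W_{i-1}$. This event has conditional probability at most $2k2^{-n}$. Hence
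$$\mathbb E\,2^{|\mathcal W\cap\pi\mathcal W|}\le(1+\xi_\pi)^k,\qquad \xi_\pi=q_\pi+6k2^{-n}.$$

If $q_\pi\le1/(2k)$, then $k\xi_\pi\le1$ for large $n$, and $(1+\xi_\pi)^k-1\le2k\xi_\pi$. By Burnside's lemma, the average of $2^{c(\pi)}$ over all permutations is the number of orbits on $2^X$, which is $n+1$. These permutations thus contribute at most $2k(n+1+6k)2^{-n}=o(1)$ to $\mathbb E\delta$.

If $q_\pi>1/(2k)$, then $\pi$ is a product of $n-c(\pi)<\log_2(2k)$ transpositions. There are at most $n^{2\log_2(2k)}$ such permutations, and $1+\xi_\pi\le1.6$ for large $n$. Since $1/n!<2n2^{-k}$, they contribute at most
$$n^{2\log_2(2k)}\cdot2n\cdot0.8^k=o(1).$$

Therefore $\mathbb E\delta=o(1)$. The sets $S_i$ are distinct and nonempty with probability at least $1-k^22^{-n}\ge1/2$. As $\delta\ge0$, some such outcome has $\delta\le2\,\mathbb E\delta$. ∎

**Theorem 4.** *Consider a uniformly random dichotomous state.*

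(i) *Every rule satisfying NT, IWS and IBS returns a unique winner with probability at most*
$$\frac1{1+\sqrt{2-2/n}}=\sqrt2-1+o(1).$$

(ii) *For large $n$, some rule satisfying NT and IES, and hence IWS and IBS, returns a linear order with probability at least $1/e-o(1)$.*

**Proof of Theorem 4.** (i) Let $U_x$ be the upward closure of the set of families at which $x$ is the unique winner. Let $A$ consist of the families in at least two of the $U_x$, let $C_x$ consist of those in $U_x$ only, and let $B$ be the rest. Each $A\cup C_x=A\cup U_x$ is an up-set. By Lemma 1, $x$ can be the unique winner only on $C_x$.

By NT, $\mu(C_x)=c/n$ for some $c$ independent of $x$. Gladkov's inequality gives
$$\frac{(1-c)^2}{4}\ge\mu(A)\mu(B)\ge\binom n2\frac{c^2}{n^2}.$$
Solving for $c$ proves the bound.

(ii) Take $k$, $\mathcal W$ and $\delta$ from Lemma 3. Let $d=\lfloor2^k/n!\rfloor$, so that $n\le d<2n\le k$. Fix $\mathcal W'\subseteq\mathcal W$ with $d-1$ members. Let $E$ be the set of $\mathcal A\in\Omega$ such that $\mathcal W\setminus\mathcal A$ is empty or consists of one member of $\mathcal W'$. It is an up-set of measure $p=d2^{-k}$, and
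$$1-1/n\le n!\,p\le1.$$
For each permutation $\pi$, let $E_\pi=\{\pi\mathcal A:\mathcal A\in E\}$. This up-set depends only on the coordinates in $\pi\mathcal W$.

Fix a linear order $R$ on $X$. If $\mathcal A\in E_\pi$ for exactly one $\pi$, let $g(\mathcal A)=\pi R$. Otherwise, let $g(\mathcal A)$ tie all alternatives. Since $\rho E_\pi=E_{\rho\pi}$, the map $g$ commutes with relabeling. It ties everything at $\emptyset$ and at $\mathfrak X$. If $\mathcal A\subseteq\mathcal B$ both receive linear orders, they receive the same one, because each $E_\pi$ is an up-set. Thus $g$ is non-reversing, and Lemma 1 extends it to a rule satisfying NT and IES.

It remains to estimate the probability that $E$ is the only event to occur. First consider the permutations with $\mathcal W\cap\pi\mathcal W=\emptyset$. The event that none of their $E_\pi$ occurs is independent of $E$. By the Harris–Kleitman inequality, it has probability at least $(1-p)^{n!}$.

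For each remaining $\pi\ne\mathrm{id}$, at most $d^2$ patterns on $\mathcal W\cup\pi\mathcal W$ belong to $E\cap E_\pi$. Hence
$$\mu(E\cap E_\pi)\le p^2\,2^{|\mathcal W\cap\pi\mathcal W|}\le2p^2\left(2^{|\mathcal W\cap\pi\mathcal W|}-1\right).$$
These terms sum to at most $2p^2n!\,\delta\le2p\delta$. So $E$ occurs alone with probability at least $p\bigl((1-p)^{n!}-2\delta\bigr)$.

The same holds for every $E_\pi$. A linear order is therefore returned with probability at least
$$n!\,p\left((1-p)^{n!}-2\delta\right)=\frac1e-o(1).\qquad∎$$

## 7. Concluding remarks

This study measures the ties required by independence from both ends of the support relation. Dropping INUI permits the full lex-cel ranking when a single criterion has the highest support. When several criteria share the top, the remaining axioms force the ties of Theorem 1. On dichotomous states, dropping WIVIP as well raises the largest probability of separating a pair to exactly one half. The rules that attain this value, and the rule of Theorem 4, mark the limits of the axioms and are not proposed for practical use. Block lex-cel is the natural candidate if IWS, IBS and WIVIP are all wanted.

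Theorems 1 and 2 are exact, whereas Theorems 3 and 4 leave gaps. We do not know whether $1/r$ is the minimum of $\tau_r$ under NT and IES for $r\ge3$. We also do not determine the best asymptotic probability of a unique winner on dichotomous states under NT, IWS and IBS. It lies between $1/e\approx0.368$ and $\sqrt2-1\approx0.414$.
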